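# Short Rings in Oriented 2-Root-Connected Networks Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed ILP formulations for 2-root-connected networks rely on an orientation theorem: if every customer lies on a cycle through the root, then some orientation puts every customer on a directed such cycle. We ask how well the lengths of these cycles can be controlled. For every fixed multiple $L\ge 8$ of four, we prove that it is NP-hard to distinguish networks that can be oriented with cycles of $L$ edges from networks in which every orientation forces a round trip of more than $L^2/8$ edges. This is tight up to a constant factor, as $L(L-1)$ edges can be achieved in polynomial time. For networks with $n$ nodes, we exclude an approximation factor of $c\sqrt{\log\log n}$ for some $c>0$, unless P = NP. The latter bound also holds for the oriented diameter, the oriented radius, and the depth of two independent spanning trees, even in unweighted graphs of maximum degree three.

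## 1 Introduction

A customer of a fiber-optic network can be protected against failures by two node-disjoint connections to the existing infrastructure. If the infrastructure is modeled as a root node $r$, the two connections form a simple cycle through $r$, which we call a *ring*. Long rings cause long detours after a failure, so planners often bound their length [11].

Chimani, Kandyba, and Mutzel [7] studied the 2-Root-connected Prize-Collecting Steiner Network problem (2RPCSN), which has no such bound. They showed that an optimal network can be oriented so that each of its protected customers lies on a *directed* ring. Their directed cut formulation, and the later models in [6], are built on this theorem. The proof gives a polynomial algorithm, but no guarantee on the lengths of the directed rings. We determine how far it can be improved in this respect.

Formally, an instance consists of a simple undirected graph $G=(V,E)$ with $n$ nodes, a root $r$, and a set $C\subseteq V\setminus\{r\}$ of customers, each lying on some ring. The task is to find an orientation and the smallest $L$ such that every customer lies on a directed ring with at most $L$ edges. We call this the *Shortest-Ring Orientation* problem (SRO).

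A suitable schedule for the algorithm of [7] gives directed rings with at most $L(L-1)$ edges whenever the optimum is $L$ (Theorem 1). Our main result, Theorem 4, says that this quadratic loss is unavoidable in polynomial time, unless P = NP. This remains true under the promise that some orientation preserves the shortest ring length of *every* node. The result holds for every fixed multiple $L\geq 8$ of four, and also for $L$ of order $\sqrt{\log\log n}$. In particular, SRO has no constant-factor approximation.

In our positive instances, the forward and backward paths are node-disjoint. The bound for our negative instances holds even if these paths may intersect. Hence the gap carries over to several classical problems, cf. Section 3.

### 1.1 Basics and Related Work

Lengths count edges, and logarithms are binary. For an orientation $D$ we write $\mathrm{dist}_D(u,v)$ for the directed distance, which may be infinite. The *round trip* of a node $v$ is $\mathrm{dist}_D(r,v)+\mathrm{dist}_D(v,r)$. It is a lower bound on the length of every directed ring containing $v$.

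The *oriented diameter* of $G$ is the minimum of $\max_{u,v}\mathrm{dist}_D(u,v)$ over all orientations $D$. The *oriented radius* is the minimum of $\max_v\max\{\mathrm{dist}_D(z,v),\mathrm{dist}_D(v,z)\}$ over all $D$ and all nodes $z$. Chvátal and Thomassen [8] proved constructively that a bridgeless graph of radius $\rho$ has oriented radius at most $\rho^2+\rho$; see [1] for recent progress on the extremal problem for the diameter.

It is NP-hard to recognize oriented diameter two [8], which excludes approximation factors below $3/2$. Fomin, Matamala, and Rapaport [10] obtained this bound for chordal graphs, together with a constant-factor approximation for that class. Guttmann-Beck and Hassin [13] proved constant-factor guarantees for short directed closed walks in planar graphs. To our knowledge, $3/2$ was the best known inapproximability bound for the oriented diameter of general graphs.

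Two spanning trees are *independent* if, for every node $v\ne r$, their two $r$-$v$-paths form a ring. Such trees exist in every 2-connected graph [14]. Their path lengths were investigated in [3].

A hypergraph is *$q$-colorable* if its vertices can be colored with $q$ colors so that no hyperedge is monochromatic. It is hard to distinguish 2-colorable hypergraphs from those needing many colors [5, 9, 12]. We need a version with small neighborhoods, but we can afford large hyperedges. Section 2.3 derives this version from the PCP theorem of Moshkovitz and Raz [17] by known techniques. The main new step is the transformation in Section 2.2. Its nodes record local views of a hypergraph, a device familiar from Linial's neighborhood graphs [15].

## 2 Investigating SRO

### 2.1 A Quadratic Upper Bound

We use the labeling method of [7] and group its steps into phases, in the spirit of [8].

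**Theorem 1.** *If every customer lies on a ring with at most $L$ edges, we can find in polynomial time an orientation in which every customer lies on a directed ring with at most $L(L-1)$ edges.*

*Proof.* Compute a shortest ring $Z_v$ for each customer $v$ [18]. Split $r$ into copies of degree one, and label the copies with distinct numbers. Each $Z_v$ becomes a path between two copies. While $v$ is unlabeled, let $P_v$ be the subpath of $Z_v$ between the nearest labeled nodes on either side of $v$.

We run phases $i=L,L-1,\dots,2$. At the start of phase $i$, every $P_v$ has at most $i$ edges. Choose a maximal family of these paths whose sets of inner nodes are pairwise disjoint. Give the inner nodes of each chosen path unused labels, so that the labels are monotone along the whole path. By maximality, every $P_v$ now has a labeled inner node. Hence $v$ is labeled or $P_v$ becomes shorter. After the last phase all customers are labeled.

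Orient every edge between labeled nodes towards the larger label, and the other edges arbitrarily. A node labeled in phase $i$ has increasing paths from and to previously labeled nodes, each with at most $i-1$ edges. By induction, every customer has increasing paths from and to copies of $r$, each with at most $\sum_{i=2}^{L}(i-1)=L(L-1)/2$ edges. Their concatenation is increasing and thus simple. It contains copies of $r$ only at its ends, so it is a directed ring of $G$. □

### 2.2 Transforming a Hypergraph into a Network

Let $H=(W,\mathcal E)$ be a connected hypergraph with $\mathcal E\neq\emptyset$ whose hyperedges have at least two vertices. Two vertices are adjacent if they share a hyperedge. Let $B_t(u)$ be the set of vertices at distance at most $t$ from $u$, and let $\Delta=\max_u|B_1(u)|$. Then $|B_t(u)|\le\Delta^t$.

Fix integers $j,\ell\ge1$. We will attach a tree to $r$ for every vertex of $H$. The directions of the edges at $r$ then form a 2-coloring of $H$. The nodes on the next level guess this coloring locally. The directions of the edges leading to the correct guesses form a second 2-coloring, and so on.

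A *guess* is a tuple $F=(F_0,\dots,F_{j-1})$ of functions $F_s:W\to\{\downarrow,\uparrow\}$. For $u\in W$ and $0\le t\le j$ we define

$$u[F,t]=\Big(u,\;t,\;\big(F_s|_{B_{t-s}(u)}\big)_{0\le s<t}\Big). \tag{1}$$

Many guesses yield the same object $u[F,t]$. When $t$ grows by one, a further function is recorded, and each earlier function is recorded on a larger ball. The network $G(H,j,\ell)$ is built as follows.

(G1) Each object $u[F,t]$ is a *tree node* of *level* $t$, and is joined to its parent by a *tree edge*. The parent is $r$ if $t=0$, and $u[F,t-1]$ otherwise. This is well defined by (1). The tree nodes with first entry $u$ form a tree $T_u$, whose leaves are its nodes of level $j$.

(G2) For every hyperedge $e$ and every guess $F$ whose functions are all constant on $e$, consider the set of leaves $\{u[F,j]\mid u\in e\}$. Each distinct set of this kind receives a new node, its *hub*. The hub is joined to each leaf of the set by an *arm*, i.e., a path with $\ell$ edges and new inner nodes.

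(G3) We delete every tree node whose subtree is not incident to any arm.

All nodes other than $r$ are customers. We set $L=2(j+1+\ell)$.

**Observation 1.** *The graph $G=G(H,j,\ell)$ is bipartite and 2-connected. For every customer, the shortest ring containing it has exactly $L$ edges. The graph can be constructed in time polynomial in $|W|$, $\ell$, and $2^{j\Delta^{j+1}}$.*

*Proof.* Put $r$ into layer $0$ and the tree nodes of level $t$ into layer $t+1$, and continue this numbering along the arms. All edges join consecutive layers, so $G$ is bipartite. The hubs form layer $L/2$.

Each tree has only one edge to $r$. A ring therefore visits two trees and a hub, and has at least $L$ edges. Conversely, by (G3) every customer lies on a path with $L/2$ edges from $r$ to a hub. This hub has a second such path through another tree, and the two paths form a ring.

The constant guess provides a hub for every hyperedge, so $G-r$ is connected. Since every node lies on a ring, no other node is a cut node.

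Each level of $T_u$ has at most $2^{j\Delta^j}$ nodes, and there are at most $|W|2^\Delta$ hyperedges. A set in (G2) depends only on $e$ and on the restriction of $F$ to $B_{j+1}(u)$, for any one $u\in e$. Enumerating these restrictions gives the running time. □

**Theorem 2.** *Let $G=G(H,j,\ell)$.*

*(a) If $H$ is 2-colorable, then $G$ has an orientation $D$ in which every node lies on a directed ring with $L$ edges, and $D-r$ is acyclic.*

*(b) If $H$ is not $2^j$-colorable, then in every orientation of $G$ some hub has a round trip of at least $L+2j\ell$.*

*Proof.* (a) Take a proper coloring with red and blue. For red $u$, orient $T_u$, its edge to $r$, and its arms towards the higher layer. For blue $u$, orient them towards the lower layer. Every hub has a red arm and a blue arm. In the proof of Observation 1 we can thus choose the second path through a tree of the opposite color, which gives a directed ring. A cycle avoiding $r$ has to enter and leave some tree through arms. As all arms of a tree point the same way, such a cycle is not directed.

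(b) Fix an orientation. We define a guess $F$ recursively for $t=0,\dots,j-1$. Set $F_t(u)={\downarrow}$ if the node $u[F,t]$ is present in $G$ and its parent edge points towards it. Otherwise set $F_t(u)={\uparrow}$. This is not circular, since $u[F,t]$ depends only on $F_0,\dots,F_{t-1}$.

The map $u\mapsto(F_0(u),\dots,F_{j-1}(u))$ colors $H$ with $2^j$ colors. Hence some hyperedge $e^*$ is monochromatic, say with color $(c_0,\dots,c_{j-1})$. Let $h$ be the hub given by $e^*$ and $F$.

For $0\le t\le j-1$, let $S_t$ be the set of tree nodes in the subtrees rooted at the nodes $u[F,t]$ with

$$F_s(u)=c_s\qquad\forall s\le t. \tag{2}$$

These sets have three properties.

(S1) We have $S_{j-1}\subseteq\dots\subseteq S_0$. All arms of $h$ end in $S_{j-1}$, and $r\notin S_0$.

(S2) A tree edge with exactly one end in $S_t$ points into $S_t$ if $c_t={\downarrow}$, and out of $S_t$ if $c_t={\uparrow}$.

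(S3) If $t\ge1$ and one arm of a hub ends in $S_t$, then all its arms end in $S_{t-1}$.

Property (S1) follows from the definitions. An edge as in (S2) is the parent edge of a node $u[F,t]$ satisfying (2), so its direction is given by $F_t(u)=c_t$.

For (S3), let the hub be given by a hyperedge $e$ and a guess $F'$. Suppose that $u[F',j]\in S_t$ for some $u\in e$. Then $u$ satisfies (2) and $u[F',t]=u[F,t]$, i.e.,

$$F'_s=F_s\ \text{ on } B_{t-s}(u)\qquad\forall s<t. \tag{3}$$

Let $w\in e$. Since $B_{t-1-s}(w)\subseteq B_{t-s}(u)$, equation (3) gives $w[F',t-1]=w[F,t-1]$. Moreover, for $s\le t-1$ both $u$ and $w$ lie in $B_{t-s}(u)$, and $F'_s$ is constant on $e$. Therefore

$$F_s(w)=F'_s(w)=F'_s(u)=F_s(u)=c_s.$$

Thus $w[F',j]\in S_{t-1}$, which proves (S3).

Now let $P=(h\to r)$ and $Q=(r\to h)$ be shortest directed paths. If one of them does not exist, we are done. A *passage* is a path between two leaves which consists of two arms of one hub. Apart from one arm of $h$, each of $P$ and $Q$ is a sequence of tree edges and passages.

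Consider an index $t$ with $c_t={\downarrow}$. By (S1), some tree edge or passage of $P$ starts in $S_t$ and ends outside $S_t$. By (S2) it is a passage. By (S3) and (S1) it ends in $S_{t'}$ for every $t'<t$. Hence different such indices require different passages of $P$. The same argument, applied to $Q$ traversed backwards, gives a separate passage of $Q$ for every $t$ with $c_t={\uparrow}$.

Together, $P$ and $Q$ therefore make at least $j$ passages, each with $2\ell$ edges. In addition, each of them contains an arm of $h$ and at least $j+1$ tree edges. We obtain

$$|P|+|Q|\ \ge\ 2j\ell+2\ell+2(j+1)\ =\ L+2j\ell.\qquad\square$$

### 2.3 Hypergraphs with Small Neighborhoods

The size of $G(H,j,\ell)$ may be exponential in $\Delta^{j+1}$. We therefore need hard coloring instances in which $\Delta$ is polynomial in the number of colors.

A *projection game* is a bipartite multigraph with left and right vertices. Each vertex $x$ has a nonempty label set $\Sigma_x$. Each edge $e=(u,v)$, with $u$ on the left, has a map $\pi_e:\Sigma_u\to\Sigma_v$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges satisfied by one labeling. We use three published results.

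(F1) *Moshkovitz and Raz [17].* There is a constant $a$ with the following property. Given a 3-CNF formula of size $N$ and $1/\log N\le\varepsilon\le1/2$, one can compute a projection game with label sets of size at most $2^{\varepsilon^{-a}}$, in time polynomial in $N$ and $2^{\varepsilon^{-a}}$. Its value is $1$ if the formula is satisfiable, and at most $\varepsilon$ otherwise.

(F2) *Expanders, see [4].* For $0<\varepsilon\le1/2$ there is a degree $d=\varepsilon^{-O(1)}$ such that, for every $m$, one can construct in polynomial time a $d$-regular multigraph on $m$ vertices with the following property. For vertex sets of densities $\alpha$ and $\beta$, a random step from a uniformly random vertex leads from the first set to the second with probability at most $\alpha\beta+\varepsilon\sqrt{\alpha\beta}$.

(F3) *Small-bias spaces [2].* For every $m$ and $0<\gamma<1$, one can construct, in time polynomial in $m/\gamma$, a multiset $X\subseteq\mathbb F_2^m$ of size $O(m^2/\gamma^2)$ with the following property. The functions $\varphi_\sigma(x)=(-1)^{\langle\sigma,x\rangle}$ satisfy $|\mathbb E_{x\in X}\,\varphi_\sigma(x)\varphi_\tau(x)|\le\gamma$ for all distinct $\sigma,\tau\in\mathbb F_2^m$.

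In the following proof, the degree reduction is the one of [17]. Hyperedges spanning two left vertices with a common neighbor appear in [12]. We use a small set system instead of the long code, as in the reduction to set cover [16].

**Theorem 3.** *There is a constant $b$ with the following property. Given a 3-CNF formula of size $N$ and an integer $q\ge2$ with $16q^3\le\log N$, we can compute a hypergraph $H$ as in Section 2.2 with $\Delta\le q^b$, in time polynomial in $N$ and $2^{q^b}$. If the formula is satisfiable, $H$ is 2-colorable. Otherwise $H$ is not $q$-colorable.*

*Proof.* Set $\varepsilon=1/(16q^3)$. Take the game from (F1) and the degree $d$ from (F2).

*Reducing the degrees.* Replace each right vertex $v$ by $\deg(v)$ copies. Identify the copies, and also the edges at $v$, with the vertices of the expander on $\deg(v)$ vertices. Replace each edge $e=(u,v)$ by $d$ edges with the same map, leading from $u$ to the copies adjacent to $e$ in the expander. All right degrees are now $d$, and value $1$ is preserved.

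Consider any labeling of the new game. Let $\alpha_\tau$ be the fraction of the old edges at $v$ whose left label is mapped to $\tau$. Let $\beta_\tau$ be the fraction of the copies labeled $\tau$. The satisfied fraction of the edges at these copies is at most

$$\sum_\tau\big(\alpha_\tau\beta_\tau+\varepsilon\sqrt{\alpha_\tau\beta_\tau}\big)\le\max_\tau\alpha_\tau+\varepsilon.$$

Labeling $v$ with a maximizing $\tau$ shows that the value has grown by at most $\varepsilon$.

Next we exchange the two sides. A new label of a right vertex $v$ is a tuple $(\sigma_e)$, with one entry $\sigma_e\in\Sigma_u$ for each of its $d$ edges $e=(u,v)$, such that all $\pi_e(\sigma_e)$ coincide. The new map of $e$ returns the entry $\sigma_e$. If some $v$ has no such tuple, the formula is unsatisfiable, and we output the complete graph on $q+1$ vertices. Otherwise value $1$ is preserved. The value does not grow, since a tuple can be translated back to the common image of its entries.

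Finally, we reduce the right degrees once more. The resulting game has left degree $d^2$ and right degree $d$. For an unsatisfiable formula its value is at most $3\varepsilon$. The labels of each left vertex can be encoded as distinct vectors in $\mathbb F_2^m$ with $m=q^{O(1)}$.

*Constructing $H$.* Apply (F3) with $\gamma=1/(2q)$. We treat repeated elements of $X$ as distinct, and we may assume $|X|\ge2q$ by repeating the whole multiset. For a left vertex $u$ and $A\subseteq X$, let

$$\Lambda_u(A)=\{\sigma\in\Sigma_u\mid\varphi_\sigma\text{ is constant on }A\}.$$

We claim that

$$|A|\ge|X|/q\quad\Longrightarrow\quad|\Lambda_u(A)|\le2q. \tag{4}$$

Let $k=|\Lambda_u(A)|$. Add the corresponding $k$ functions, with signs chosen so that each term equals $1$ on $A$. The mean square of the sum is at least $k^2/q$. By (F3) it is at most $k+k^2/(2q)$. This gives (4).

The vertices of $H$ are the pairs $(u,x)$ with $u$ a left vertex and $x\in X$. Consider any edges $e=(u,v)$ and $e'=(u',v)$ with the same right end, allowing $e=e'$, and any sets $A,A'\subseteq X$ with at least two elements each. We make $(\{u\}\times A)\cup(\{u'\}\times A')$ a hyperedge if

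$$\pi_e(\Lambda_u(A))\cap\pi_{e'}(\Lambda_{u'}(A'))=\emptyset. \tag{5}$$

We have $\Delta\le d^3|X|=q^{O(1)}$, and the hyperedges can be enumerated within the stated time.

*Satisfiable formulas.* Take a labeling that satisfies all edges, and let $\sigma(u)$ be the label of $u$. Give $(u,x)$ the color $\varphi_{\sigma(u)}(x)$. If a hyperedge were monochromatic, we would have $\sigma(u)\in\Lambda_u(A)$ and $\sigma(u')\in\Lambda_{u'}(A')$. Both labels are mapped to the label of $v$, contradicting (5).

*Unsatisfiable formulas.* Suppose that $H$ has a proper $q$-coloring. For each left vertex $u$, let $\kappa(u)$ be a most frequent color on $\{u\}\times X$. Let $A_u\subseteq X$ be the set where this color occurs, and put $\Lambda_u=\Lambda_u(A_u)$. Then $|A_u|\ge2$, and $|\Lambda_u|\le2q$ by (4).

Whenever $e=(u,v)$ and $e'=(u',v)$ satisfy $\kappa(u)=\kappa(u')$, the sets $A_u$ and $A_{u'}$ cannot define a hyperedge. Hence $\pi_e(\Lambda_u)$ meets $\pi_{e'}(\Lambda_{u'})$. The case $e=e'$ shows that $\Lambda_u\neq\emptyset$.

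Label each left vertex $u$ with a random element of $\Lambda_u$. For each right vertex $v$, independently pick a random edge $e'=(u',v)$ and a random $\sigma'\in\Lambda_{u'}$, and label $v$ with $\pi_{e'}(\sigma')$. The left ends of two independent random edges at $v$ have the same $\kappa$ with probability at least $1/q$. The expected satisfied fraction is therefore at least

$$\frac1q\cdot\frac1{(2q)^2}=4\varepsilon.$$

This contradicts the bound $3\varepsilon$ on the value.

*Connecting $H$.* If $H$ has no hyperedge, we output a single edge instead. Otherwise delete the isolated vertices, pick one hyperedge $e_i$ from each component, and add the hyperedges $e_i\cup e_{i+1}$. This does not affect colorability, and it increases $\Delta$ by a factor of at most three. □

### 2.4 Hardness of Approximation

**Theorem 4.** *Fix $L\in\{8,12,16,\dots\}$. For rooted bipartite 2-connected graphs in which the shortest ring through each node has $L$ edges, it is NP-hard to distinguish the following cases.*

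*(Yes) Some orientation $D$, with $D-r$ acyclic, puts every node on a directed ring with $L$ edges.*

*(No) In every orientation, some node has a round trip of at least $L^2/8+L/2$.*

*Furthermore, there is a constant $c>0$ such that the problem remains NP-hard when $L$ is part of the input and $L\ge8c\sqrt{\log\log n}$. Hence, unless P = NP, SRO cannot be approximated within $c\sqrt{\log\log n}$ in polynomial time.*

*Proof.* Given a formula of size $N$ and an integer $j\ge1$, apply Theorem 3 with $q=2^j$ and construct $G(H,j,j+1)$. For this graph we have $L=4(j+1)$ and

$$L+2j\ell=2(j+1)(j+2)=L^2/8+L/2.$$

By Observation 1, the graph has the required form. By Theorem 2, satisfiable formulas lead to (Yes) and unsatisfiable formulas lead to (No).

Since $\Delta\le2^{bj}$, we have $j\Delta^{j+1}=2^{O(j^2)}$. The reduction thus takes time polynomial in $N$ and $2^{2^{O(j^2)}}$. For fixed $j$ this is polynomial in $N$, and the condition $16q^3\le\log N$ holds for all large $N$. This proves the first claim.

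Both properties persist for $j=\lfloor c_0\sqrt{\log\log N}\rfloor$ if the constant $c_0>0$ is small enough. Then $n\le N^{O(1)}$, so $L=\Omega(\sqrt{\log\log n})$. The optimal values in the two cases differ by a factor greater than $L/8$. □

For each fixed $L$ as above, the best ring length that a polynomial algorithm can guarantee on instances of optimum $L$ thus lies between $L^2/8+L/2$ and $L^2-L$, unless P = NP.

## 3 Related Orientation Problems

The *depth* of two independent spanning trees is the largest distance from $r$ to a node in either tree.

**Corollary 1.** *Fix $L\in\{8,12,16,\dots\}$. In unweighted 2-connected graphs it is NP-hard to distinguish*

- *oriented diameter at most $2L$ from oriented diameter greater than $L^2/16$,*
- *oriented radius at most $L$ from oriented radius greater than $L^2/32$,*
- *minimum depth of two independent spanning trees at most $L$ from minimum depth greater than $L^2/16$.*

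*For some $c>0$, none of the three quantities can be approximated within $c\sqrt{\log\log n}$ in polynomial time, unless P = NP.*

*Proof.* We use the instances of Theorem 4. In case (Yes), all distances from and to $r$ are at most $L$. This bounds the radius and the diameter. Now take shortest-path trees of $D$ from $r$ and to $r$. If the two paths of a node had a common inner node, $D-r$ would contain a directed cycle. They cannot be the same single edge either, as $D$ is an orientation. So the trees are independent.

In case (No), every orientation has a round trip greater than $L^2/8$. A round trip is at most twice the diameter and at most four times the radius. Given two independent trees, orient the first away from $r$ and the second towards $r$. A conflict could only arise on an edge that is the parent edge of the same node in both trees, which independence excludes. Every round trip in the resulting orientation is at most twice the depth.

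The last claim follows from the instances with growing $L$. □

The construction of [8] returns an orientation whose diameter and radius are at most quadratic in the optimum. By Corollary 1, this guarantee is best possible up to a constant factor as a function of the optimum, unless P = NP.

Our networks have nodes of large degree, unlike street maps. This is not the source of the hardness.

**Corollary 2.** *For some $c>0$, it is NP-hard to approximate SRO, or any of the quantities in Corollary 1, within $c\sqrt{\log\log n}$ on unweighted graphs of maximum degree three.*

*Proof.* We modify $G(H,j,\ell)$ in three ways.

1. Replace each tree node by a path with one node for each of its child edges or arms. Attach the parent edge to the first node of this path.
2. Replace each hub by a path with one node for each of its arms.
3. Number the trees $1,\dots,p$. Replace the root by two paths $r,a_1,\dots,a_p$ and $r,b_1,\dots,b_p$, together with nodes $g_1,\dots,g_p$. Join $g_i$ to $a_i$, to $b_i$, and to the top of the $i$-th tree.

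The new graph has maximum degree three. The number of edges outside the arms does not depend on $\ell$, and we choose $\ell$ equal to this number. The size remains polynomial.

Shrinking the replacements gives back $G(H,j,\ell)$ and does not increase directed distances. So if $H$ is not $2^j$-colorable, every orientation has a round trip of at least $2(j+1)\ell$.

If $H$ is 2-colorable, orient the trees and arms as in Theorem 2(a). Orient the root gadget along the cycles $r,a_1,\dots,a_i,g_i,b_i,\dots,b_1,r$. On the path replacing a hub, call a node an *entry* if its arm points towards it, and an *exit* otherwise. Both kinds occur, so some edge $f$ of the path joins an entry to an exit. Orient $f$ towards the exit. Every other edge of the path has one end farther from $f$. Orient the edge away from this end if it is an entry, and towards it otherwise.

Starting at an entry and moving towards $f$, and across it if necessary, we follow the orientation until we meet an exit. Symmetrically, every exit is reachable from an entry. Hence every node lies on a directed ring with at most two arms, and such a ring has at most $3\ell$ edges. The orientation is acyclic after deleting $r$.

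The two cases are separated by a factor of $\Omega(j)$. We conclude as in Theorem 4 and Corollary 1. □

## 4 Additional Remarks

Without length bounds, the undirected and the directed versions of 2RPCSN are equivalent [7]. With a bound $L$ on the ring length this equivalence fails. For an explicit example, apply Theorem 2(b) to the complete graph on $2^j+1$ vertices.

Theorem 4 shows that no efficiently separable family of inequalities can describe when short directed rings exist, even approximately. Consider any relaxation of the length-bounded directed problem whose feasibility can be decided in polynomial time. It is feasible on all (Yes) instances. Unless P = NP, it is then also feasible on some (No) instance, where every orientation has a round trip exceeding the bound by a factor of more than $L/8$.

Our bounds match up to a constant factor in terms of $L$. We do not claim that the factor $\sqrt{\log\log n}$ is optimal in terms of $n$. The square root arises because a node records colorings of balls of radius up to $j$, which may contain $2^{\Theta(j^2)}$ vertices. Finally, our reduction does not produce planar graphs, for which the results of [13] point to better behavior.
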